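# A mathematical limit on generalizing transitively past exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that meets an exception has to decide how much of the rule survives. Cheng and Lippl studied this problem through transitive inference with exceptions. They found that kernel models can misorder items on opposite sides of an intransitive loop, and proposed the task as a benchmark for better learners. We ask how much better any learner can be. We draw items independently from a population with arbitrary pairwise win probabilities, and study the probability that the benchmark's answer is true given the training pairs.

In every population with intransitive triples, this probability is at most $1/2+O(1/n)$ for the worst test pair among tasks on $n$ items. A population of two leagues attains this rate. Unless the tiers that dominate long lists consist of pure coin flips, a fixed number of exceptions pushes the worst probability below $1/2$ by a constant, for all large $n$. One exception suffices under a linear independence condition, which covers uniform sampling with replacement from any finite intransitive tournament.

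In Bradley–Terry populations, the optimal learner makes the same reversal as kernel models once the list is long on both sides of the loop. In a linear order with vanishingly rare random upsets, the benchmark's answer to the pair flanking the loop in the original nine-item task is true with probability $1/3$.

## 1 Introduction

Rules are useful because they predict cases that we have not seen. If team A has beaten team B, and B has beaten C, we expect A to beat C. Real competitions also contain upsets, and an upset can close a loop of wins. A learner must then remember the loop and decide what it implies about everyone else.

Cheng and Lippl [1] turned this problem into a tractable task. A learner is trained on a chain $I_1>\dots>I_n$ and one exception $I_p>I_q$, where $p>q$. It is then expected to keep the original order on all items outside the loop. They solved kernel ridge regression on this task and found that it can predict $I_{q-1}<I_{p+1}$, an error that they also observed in finetuned language models. They suggested that the expected answers are right in most cases, supported this with an analysis of poker hands, and called for learners that avoid the error.

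Avoiding the error is an improvement only if the expected answer is more likely to be true than false. We study when that is so, assuming that items are sampled independently. We make three contributions:

1. We prove a limit that holds in every intransitive environment. On every sufficiently long list, some task has an expected answer that is true with probability at most $1/2-\delta$, unless the dominant tiers of the environment are coin flips. In that remaining case the bound is $1/2+O(1/n)$. The general result allows a fixed number of exceptions, and we give a condition under which one is enough.
2. We construct an environment in which every expected answer, on every task, is true with probability at least $1/2+1/n$. The rate is therefore sharp.
3. We show that the reversal found in [1] is the optimal decision in two standard models: Bradley–Terry competition with long sections, and a linear order with rare upsets. In the latter, this already happens on the nine-item task of [1].

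Overall, under independent sampling, the heuristic of [1] cannot be extended to all lists and exception patterns outside a degenerate class of environments. In every other intransitive environment, a learner that passes the benchmark on all tasks does worse than guessing on some of its test pairs.

## 2 Related Work

The closest work is [1], which builds on the kernel theory of transitive inference in [2]. Both characterize what a given learner predicts. The rules-and-facts model [3] also studies generalization together with memorization, but its rule is supplied by a teacher. Inference from noisy comparisons is classical [4, 5], and there are Bayesian methods for sparse comparison graphs [6] and intransitive data [7]. For one model of random dice, two wins in a row say asymptotically nothing about the third comparison [8]. We know of no earlier result on the validity of the heuristic of [1] beyond its poker example.

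Our environments are the tournament kernels of graph limit theory, whose decomposition into irreducible parts is due to Thörnblad [9]. Grzesik et al. [10] used their spectra to bound the density of directed cycles, building on an eigenvalue bound of Brauer and Gentry [11] that we also use. Our patterns have long tails and several chords, so they need a different argument. We borrow the stationary chain of Parry [12], the growth analysis of reducible matrices [13], the uniqueness of matrix scaling [14], and the algebra of tree functions from fractional isomorphism [15].

## 3 Setup

### 3.1 Task Setup

A **task** consists of items $I_1,\dots,I_n$ and a set $\mathcal E$ of exceptions $(p,q)$ with $p-q\ge2$. Its **premises** are $I_i>I_{i+1}$ for $i<n$, and $I_p>I_q$ for $(p,q)\in\mathcal E$. Each exception creates a loop $I_q,\dots,I_p$.

A **test pair** is a pair $(j,k)$ with $k-j\ge2$ such that neither item lies in a loop. Its **target answer** is $I_j>I_k$. The pair is *cross-section* if a loop lies between the two items, and *within-section* otherwise. For $|\mathcal E|=1$, this is the task of [1].

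### 3.2 Environment Setup

An **environment** is a probability space $(\Omega,\nu)$ of item types with a measurable function
$$W:\Omega^2\to[0,1],\qquad W(x,y)+W(y,x)=1.$$
The items have independent hidden types $x_i\sim\nu$. Given the types, distinct pairs are decided independently, and $I_j>I_k$ has probability $W(x_j,x_k)$. We write $S:=2W-1$. The environment is **intransitive** if three items form a cycle with positive probability.

We use three examples.

- **Finite tournaments.** Here $\Omega$ is finite, $\nu$ is uniform, and $W\in\{0,1\}$ on distinct types. Two items of the same type are compared by a fair coin. A table of poker hands without ties has this form.
- **Bradley–Terry [4].** Here $\Omega=\mathbb R$ and $W(x,y)=1/(1+e^{y-x})$.
- **Random upsets [5].** Here $\nu$ is uniform on $[0,1]$, and $W(x,y)=1-\varepsilon$ for $x>y$, where $0<\varepsilon<1/2$.

For a task whose premises have positive probability, the **validity** of a test pair is
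$$V_{j,k}:=\Pr(I_j>I_k\mid\text{premises}).$$
Equivalently, we sample lists, keep those that fit the training set, and count how often the target is true. This idealizes the poker analysis of [1].

A learner that sees only the premises is right with probability $V_{j,k}$ if it gives the target answer, and $1-V_{j,k}$ otherwise. Hence, whenever $V_{j,k}<1/2$, the optimal learner fails the benchmark.

## 4 Theoretical Results

### 4.1 Main Theorem

**Tiers.** A *cut* is a set $A\subseteq\Omega$ with $W=1$ almost everywhere on $A\times A^c$. Cuts are nested, up to null sets. A **tier** is a set $T$ of positive measure that is the difference of two cuts with no cut strictly between them. In a finite tournament, the tiers are the strongly connected components.

Each tier carries an operator on $L^2(T,\nu)$,
$$(W_Tf)(x):=\int_TW(x,y)f(y)\,d\nu(y).$$
We call a tier

- **dominant** if $W_T$ has the largest spectral radius among all tiers,
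- a **coin flip** if $W=1/2$ almost everywhere on $T^2$, and
- **non-redundant** if $W_T$ is injective. For finitely many types, this says that their win profiles within the tier are linearly independent.

An intransitive environment has a finite, nonzero number of dominant tiers (Lemma 1).

**Theorem 1.** *Fix an intransitive environment.*

**(a)** *Suppose that some dominant tier is not a coin flip. Then there are $\delta>0$ and $r\ge1$ such that, for all sufficiently large $n$, some task with $n$ items and $r$ exceptions has a test pair with*
$$V_{j,k}\le\tfrac12-\delta.$$

**(b)** *In (a), one can take $r=1$ if each dominant tier is either non-redundant or a coin flip.*

**(c)** *Suppose that every dominant tier is a coin flip. Then there is $C$ such that, for all $n\ge5$, the task with the single exception $q=\lfloor n/2\rfloor$, $p=q+2$ satisfies*
$$V_{q-1,p+1}\le\tfrac12+\tfrac Cn.$$

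**Proof sketch.** Far from the ends of a long list, the conditioned types locally follow a stationary Markov chain on a dominant tier. Consider an item just before a loop. The target says that it loses to a distant earlier item and beats a distant later one. These two opponents have the same limiting distribution, so one target answer is below chance unless both comparisons tend to exact ties.

We show that ties for all patterns of exceptions force every type in the tier to win exactly half of its matches there. In such a tier, the pair $(q-2,p+2)$ across a long loop is below chance unless $W=1/2$. Appendix A gives the full proof.

**Corollary 2.** *The conclusion of Theorem 1(a) holds*

1. *whenever $W>0$ everywhere and $W$ is not almost everywhere $1/2$;*
2. *with one exception, in every finite tournament that contains a cycle;*
3. *with one exception, for random upsets at every rate $0<\varepsilon<1/2$.*

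The first case describes a world in which every upset is possible. There, the target avoids falling below chance only if there is nothing to learn.

### 4.2 The Extreme Case: Two Leagues

The coin-flip alternative cannot be removed. Consider two equally likely types, where the upper type always beats the lower one and equal types are compared by a fair coin.

**Theorem 3.** *In this environment, every test pair of every task satisfies*
$$V_{j,k}=\frac12+\frac{c_{j,k}}{2(c+1)}\ \ge\ \frac12+\frac1n.$$
*Here $c$ counts the premises $I_i>I_{i+1}$ that lie in no loop, and $c_{j,k}$ counts those among them with $j\le i<k$.*

Thus there is an intransitive environment whose optimal learner passes the benchmark for any number of exceptions. By Theorem 1, no fixed intransitive environment improves its worst-case advantage by more than a constant factor.

### 4.3 The Kernel Model's Reversal Is Optimal under Bradley–Terry Competition

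In some environments, transitive inference may be unreliable even without exceptions. The next result isolates the effect of the exception and identifies the pairs that fail.

**Theorem 4.** *Consider a Bradley–Terry environment in which $\nu$ is not a point mass.*

**(a)** *Without exceptions, $V_{j,k}>1/2$ for every test pair of every list.*

**(b)** *With one exception, $V_{j,k}>1/2$ for every within-section pair, provided that $\nu$ has a log-concave density.*

**(c)** *With one exception, fix $p-q$ and $a\ge1$. As $\min(q,n-p)\to\infty$, $V_{q-a,p+a}$ converges to a limit strictly below $1/2$.*

The kernel model makes these same three decisions for any fixed conjunctivity factor $\alpha\in(0,1)$ and fixed regularization. It gives the target answers in (a) and (b) [1, 2]. In the limit (c), the formula in [1, Theorem 1] reduces near the loop to ranks
$$r_j\ \to\ C'\bigl(e^{-\theta|j-p|}-e^{-\theta|j-q|}\bigr),$$
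where $C'>0$ and $\theta>0$ is the decay rate denoted by $\lambda$ in [1]. Hence $r_{q-a}<0<r_{p+a}$. On long Bradley–Terry lists, changing the representation to remove this reversal lowers the model's accuracy on that pair.

## 5 Exact Validities on the Original Tasks

The effect does not require long lists. With rare upsets, it can be computed exactly.

**Theorem 5.** *Consider one exception, a loop of $\ell$ items, and $m\ge1$ items on each side. With random upsets,*
$$\lim_{\varepsilon\to0}V_{q-1,p+1}=\frac{1+\sum_{a=1}^{\ell-1}\binom{m+a}{m}\binom{m+\ell-a}{m}}{1+\sum_{a=1}^{\ell-1}\sum_{i=0}^{m}\binom{m+a}{i}\binom{m+\ell-a}{i}}.$$
*For fixed $\ell$, this is at most $4^{-m}$ times a polynomial in $m$.*

The three exception tasks used for finetuning in [1] give the following values.

| Task $(n,p,q)$ | Variant | $\lim_{\varepsilon\to0}V_{q-1,p+1}$ |
|---|---|---|
| $(9,6,4)$ | base task | $81/243=1/3$ |
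| $(11,7,5)$ | longer sections | $151/913\approx0.165$ |
| $(11,8,4)$ | longer loop | $681/1353\approx0.503$ |

Longer sections are worse for the target than a longer loop. The kernel models and language models of [1] rank these two variants in the same way.

**A mechanistic explanation.** The learner is not told which premise in the loop is the upset. In the base task, exactly one ordering of the items treats $I_6>I_4$ as the only upset. There are 121 orderings in which the only upset is $I_4>I_5$, and another 121 in which it is $I_5>I_6$. These explanations break the list into two chains that can be interleaved. Since $I_3$ is low in its chain and $I_7$ is high in its own, most interleavings put $I_7$ above $I_3$.

## 6 Discussion

We have bounded how often the target answers of transitive inference with exceptions can be true. Under independent sampling, the best possible worst-case advantage is of order $1/n$. In standard models of competition, the reversal identified in [1] can be the correct inference.

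The sampling assumption matters. A teacher who knows the order and deliberately presents its adjacent pairs conveys additional information, and the target can then be right by construction. This resembles the distinction between weak and strong sampling in concept learning [16]. Our results suggest that success on the benchmark partly measures what a learner assumes about how its examples were chosen.

Theorem 1 concerns the worst test pair, and its constants depend on the environment. For a finite tournament, the lists that it requires may be long enough to repeat types, so it does not contradict the nine-hand poker analysis of [1]. We leave open whether one exception always suffices in Theorem 1(a) when a dominant tier is redundant.

## A Proof of the main theorem

### A.1 Prerequisites

Statements about sets and functions in this appendix hold up to null sets.

**Theorem (Jentzsch–Frobenius [17, V.5.2 and V.6.6]).** *Let $k\ge0$ be a bounded, nonzero kernel on a finite measure space. Suppose that $\int_{A\times A^c}k>0$ whenever $A$ and $A^c$ have positive measure. Then its operator on $L^2$ has spectral radius $\lambda>0$. This is an algebraically simple eigenvalue of the operator and of its adjoint, with strictly positive eigenfunctions. The eigenvalues of modulus $\lambda$ are $\lambda$ times the $h$-th roots of unity, for some $h\ge1$.*

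This applies to every tier, because a subset violating the hypothesis would produce an intermediate cut. We also need a simple form of the decomposition in [9].

**Lemma 1.** *An intransitive environment has finitely many dominant tiers $T_1,\dots,T_B$, listed from top to bottom, with $B\ge1$ and common spectral radius $\lambda>0$. Finitely many cuts split $\Omega$ into pieces so that each dominant tier is a piece and every other piece has spectral radius less than $\lambda$.*

*Proof.* For cuts $A,A'$, we have $W=1$ on $(A\setminus A')\times(A'\setminus A)$ and on its transpose. One of the two differences is therefore null, so cuts are nested. Monotone limits of cuts are cuts, so their masses form a closed set $D\subseteq[0,1]$ containing $0$ and $1$. The tiers correspond to the gaps of $D$.

Fix $\eta>0$ and start at $t=0$. Move to the largest point of $D\cap(t,t+\eta/2]$ if there is one, and otherwise to the next point of $D$. Any two steps advance by more than $\eta/2$, so we reach $1$. This splits $\Omega$ into finitely many pieces, each of which is a tier or has mass less than $\eta$.

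A cycle must lie within one piece. If there were no tier, three items would form a cycle with probability at most $\eta^2$ for every $\eta$, contradicting intransitivity.

The spectral radius of a piece or tier is at most its mass. Since tiers are disjoint, their largest spectral radius $\lambda>0$ is attained, and only finitely often. Taking $\eta=\lambda$ gives the required pieces. ∎

### A.2 The chain on a dominant tier

Fix a dominant tier and write $W$ for its operator. Since $W+W^*$ has kernel $1$,
$$2\operatorname{Re}\langle f,Wf\rangle_\nu=|\langle1,f\rangle_\nu|^2.\tag{1}$$
If $Wg=0$ or $W^*g=0$, then (1) gives $\langle1,g\rangle_\nu=0$, and hence $(W+W^*)g=0$. As $S=W-W^*$,
$$\ker W=\ker W^*\subseteq\ker S.\tag{2}$$

By (1), no eigenvalue has negative real part. Thus $h=1$ in the theorem above. Choose positive functions $u,v$ with $Wv=\lambda v$, $W^*u=\lambda u$ and $\int uv\,d\nu=1$. Both are bounded, because $W$ and $W^*$ map $L^2$ into $L^\infty$.

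By compactness, $(W/\lambda)^d\to v\otimes u$ exponentially fast in operator norm. The kernel $w_d$ of $(W/\lambda)^d$ then satisfies
$$w_{d+2}(x,y)-v(x)u(y)=\lambda^{-2}\bigl\langle W(x,\cdot),\,[(W/\lambda)^d-v\otimes u]\,W(\cdot,y)\bigr\rangle_\nu\longrightarrow0\tag{3}$$
uniformly in $x,y$.

Define
$$d\pi:=uv\,d\nu,\qquad P(x,y):=\frac{W(x,y)}{\lambda v(x)u(y)},\qquad s(x):=\int S(x,y)\,d\pi(y).$$
The kernel $P$ is doubly stochastic with respect to $\pi$, and we let it act on $L^2(\pi)$. By antisymmetry, $\int s\,d\pi=0$.

Let $(X_i)$ be the stationary chain with kernel $P$. Its states at times separated by gaps $d_1,\dots,d_{k-1}$ have $\nu^{\otimes k}$-density
$$u(x_1)\,w_{d_1}(x_1,x_2)\cdots w_{d_{k-1}}(x_{k-1},x_k)\,v(x_k).\tag{4}$$
By (3), groups of states become independent in total variation as the gaps between them grow. We write $\mathbb E_i$ for expectation under the chain on $T_i$.

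### A.3 Long lists

**Lemma 2.** *There are constants $c_1,\dots,c_B>0$ with the following property. Draw $m_1+w+m_2$ items and condition only on the adjacent premises. Call the middle $w$ items the window. Fix $w$ and let $N=m_1+m_2\to\infty$ with $m_1/N\to t\in(0,1)$. Then the window lies in a single dominant tier with probability $1-O(1/N)$. For every bounded function $F$ of its types,*
$$\mathbb E[F]\to\sum_{i=1}^B\beta_i(t)\,\mathbb E_i[F],\qquad\beta_i(t)\propto c_i\,t^{i-1}(1-t)^{B-i},\qquad\sum_i\beta_i(t)=1.$$

*Proof.* Here $W$ acts on all of $\Omega$. Put $L_m=(W^*)^m1$ and $R_m=W^m1$. The unnormalized density of the window is
$$L_{m_1}(x_1)\prod_{i<w}W(x_i,x_{i+1})\;R_{m_2}(x_w).\tag{5}$$

For a piece $Q$ from Lemma 1, let $G_Q(z)=1+z\langle1,(I-zW_Q)^{-1}1\rangle_\nu$. This is the generating function of chains inside $Q$, including the empty chain. A chain visits the pieces in descending order, and each step between pieces has weight $1$. Hence, on $Q$,
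$$\sum_{m\ge0}z^mR_m=(I-zW_Q)^{-1}1\prod_{Q'\text{ below }Q}G_{Q'}(z).$$
We treat the first factor as $L^\infty$-valued, by writing it as $1+zW_Q(I-zW_Q)^{-1}1$.

Factors from non-dominant pieces are analytic on a disc of radius greater than $1/\lambda$, and such pieces have $G_Q(1/\lambda)\ge1$. For a dominant piece, $(I-zW_Q)^{-1}1$ equals $\langle u,1\rangle_\nu\,v/(1-\lambda z)$ plus a function analytic on such a disc. Its $G_Q$ therefore has a simple pole, with a positive coefficient of $1/(1-\lambda z)$.

Let $b(x)$ count the dominant tiers at or below the piece of $x$, and let $a(x)$ count those at or above it. Extracting coefficients gives, uniformly,
$$R_m=O(\lambda^mm^{b(x)-1}),\qquad R_m=\lambda^mm^{B-i}\bigl(c_i'v_i+O(1/m)\bigr)\ \text{ on }T_i,$$
with $c_i'>0$. Symmetrically,
$$L_m=O(\lambda^mm^{a(x)-1}),\qquad L_m=\lambda^mm^{i-1}\bigl(c_i''u_i+O(1/m)\bigr)\ \text{ on }T_i,$$
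with $c_i''>0$.

Wherever (5) is nonzero, $a(x_1)+b(x_w)\le B+1$. Equality holds exactly when the whole window lies in one dominant tier. Divide (5) by $\lambda^{N+w-1}N^{B-1}$. On $T_i^w$, the result converges uniformly to $c_i'c_i''t^{i-1}(1-t)^{B-i}$ times the stationary density (4). Elsewhere it is $O(1/N)$. Normalizing proves the lemma. ∎

### A.4 Reduction to the stationary chains

Place a task in the window, and let $F=\prod_{(p,q)\in\mathcal E}W(x_p,x_q)$. With $\mathbb E$ as in Lemma 2, the validity of a test pair in the padded task is
$$V_{j,k}=\frac12+\frac{\mathbb E[F\,S(x_j,x_k)]}{2\,\mathbb E[F]}.\tag{6}$$

**Proof of (c).** Take the five-item window $I_{q-1},\dots,I_{p+1}$, so that $t=1/2$. Inside a dominant tier, $S=0$ and $F=1/2$. By Lemma 2, the numerator in (6) is $O(1/n)$ and $\mathbb E[F]\to1/2$. The premises have positive probability for every $n$, since all items can lie in one coin-flip tier. Enlarging $C$ covers small $n$. ∎

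For (a) and (b), define $\mu_i:=\mathbb E_i[F\,S(X_j,X_k)]$. Suppose that $\sum_i\beta_i(t)\mu_i<0$ for some task, test pair and $t$. Pad that task to length $n$ with $m_1=\lfloor t(n-w)\rfloor$. For all large $n$, the numerator in (6) is bounded above by a negative constant, and consequently $0<\mathbb E[F]\le1$. This gives $V_{j,k}\le1/2-\delta$.

We may therefore assume that
$$\sum_i\beta_i(t)\mu_i\ge0\quad\text{for all }t\in(0,1)\text{ and all test pairs}.\tag{7}$$
For (a), we assume this on all tasks with at least one exception. For (b), we assume it only on tasks with exactly one. It remains to deduce that every dominant tier is a coin flip.

### A.5 Items before a loop must tie

On each dominant tier, define
$$(Uh)(y):=\int W(z,y)h(z)\,d\pi(z),\qquad\text{so that }\ U1=\frac{1-s}2.$$
For a finite rooted tree $\Gamma$, define $f_\Gamma$ recursively as $\prod Uf_{\Gamma'}$. The product runs over the subtrees $\Gamma'$ rooted at the children of the root, and the empty product is $1$.

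Fix $a\ge1$ and a tree $\Gamma$ with at least one edge. For $d\ge2$, build a task by marking the following positions in order:

- an item $A$;
- an item $Y$, $d$ steps later;
- the root of $\Gamma$, $a$ steps after $Y$;
- the other vertices of $\Gamma$, at successive gaps of $d$, with parents before children;
- an item $Z$, $d$ steps after the last vertex.

For each edge of $\Gamma$, add the exception that the child beats the parent. Both $(A,Y)$ and $(Y,Z)$ are test pairs.

As $d\to\infty$, the marked states become independent with law $\pi$, except that $Y$ and the root remain linked by $P^a$. Integrating out the non-root vertices leaves the weight $f_\Gamma$ at the root. Hence, on each tier,
$$\mu_i(Y,Z)\to\langle s,P^af_\Gamma\rangle_\pi,\qquad\mu_i(A,Y)\to-\langle s,P^af_\Gamma\rangle_\pi.$$

Applying (7) to both pairs shows that the $\beta(t)$-weighted sum of these inner products vanishes for every $t$. The polynomials $t^{i-1}(1-t)^{B-i}$ are linearly independent. Thus, on every dominant tier,
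$$\langle s,P^af_\Gamma\rangle_\pi=0\qquad(a\ge1).\tag{8}$$
This also holds for the one-vertex tree, since $\int s\,d\pi=0$. In (a), we have (8) for all trees. In (b), we have it for the tree with one edge.

### A.6 Tree functions determine the eigenfunctions

Fix a dominant tier, and let $\mathcal F$ be the $\sigma$-algebra generated by all the functions $f_\Gamma$. Their linear span contains $1$ and is closed under products, by gluing roots. By the functional monotone class theorem, it is dense in $L^2(\mathcal F,\pi)$.

The span is also closed under $U$, by adding a new root. By approximation, $U$ maps integrable $\mathcal F$-measurable functions to bounded $\mathcal F$-measurable functions. The same holds for its adjoint $U^*h=\int h\,d\pi-Uh$.

**Lemma 3.** *The functions $u$ and $v$ are $\mathcal F$-measurable.*

The proof does not use (7).

*Proof.* Put $\xi=-\log(\lambda v)$ and $\eta=-\log u$, so that $P(x,y)=W(x,y)e^{\xi(x)+\eta(y)}$. Both functions are $\pi$-integrable, because $u,v$ are bounded and $d\pi=uv\,d\nu$. Let $\bar\xi,\bar\eta$ be their conditional expectations given $\mathcal F$.

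For bounded $\mathcal F$-measurable $g,h$,
$$\iint W(x,y)\,(\xi-\bar\xi)(x)\,g(x)h(y)\,d\pi\,d\pi=\int(\xi-\bar\xi)\,g\,U^*h\,d\pi=0.$$
The analogous identity holds for $\eta$. So, under the probability measure $2W\,d\pi\,d\pi$, the conditional expectation of $\xi(x)+\eta(y)$ given $\mathcal F\otimes\mathcal F$ is $\bar\xi(x)+\bar\eta(y)$. Jensen's inequality gives
$$\iint We^{\bar\xi(x)+\bar\eta(y)}\,d\pi\,d\pi\le\iint We^{\xi(x)+\eta(y)}\,d\pi\,d\pi=1.\tag{9}$$

Set $\phi=\bar\xi-\xi$, $\psi=\eta-\bar\eta$ and $\Delta(x,y)=\phi(x)-\psi(y)$. The probability measure $P\,d\pi\,d\pi$ has both marginals $\pi$, so $\Delta$ has mean zero under it. By (9), $e^\Delta$ has mean at most one. Since $e^\Delta>1+\Delta$ unless $\Delta=0$, we obtain $\phi(x)=\psi(y)$ wherever $W(x,y)>0$.

For $c\in\mathbb R$, let $D=\{\phi>c\}$ and $D'=\{\psi>c\}$. Then $W=0$ on $D\times D'^c$ and on $D^c\times D'$. Because $W(x,y)+W(y,x)=1$, the kernel cannot vanish on the square of a set of positive measure. Hence $D\setminus D'$ and $D'\setminus D$ are null.

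Now $W$ vanishes on both $D\times D^c$ and $D^c\times D$, so $D$ or its complement is null. This holds for all $c$. Therefore $\phi$ and $\psi$ are constant, and $\xi,\eta$ are $\mathcal F$-measurable. ∎

### A.7 Ties force $s=0$

**Case (a): all trees.** By (8) with $a=1$, the bounded function $P^*s$ is orthogonal to $L^2(\mathcal F,\pi)$. On the other hand,
$$P^*s=\frac{U(s/v)}{\lambda u}=\frac{W^*(us)}{\lambda u}.$$
The function $s=1-2U1$ is $\mathcal F$-measurable, and $s/v$ is $\pi$-integrable. Lemma 3 thus shows that $P^*s$ is $\mathcal F$-measurable. It follows that $P^*s=0$, that is, $W^*(us)=0$.

By (2), $S(us)=0$ in $L^2(T,\nu)$. In that space $s=S(uv)$, so
$$\int us^2\,d\nu=\langle us,S(uv)\rangle_\nu=-\langle S(us),uv\rangle_\nu=0.$$
Since $u>0$, we get $s=0$.

**Case (b): one exception.** On a coin-flip tier, $s=0$ already. On a non-redundant tier, (8) with $f_\Gamma=(1-s)/2$ gives
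$$0=\lambda^a\langle s,P^as\rangle_\pi=\langle us,W^a(vs)\rangle_\nu\qquad(a\ge1).$$

By (1), $W+z$ is invertible for $\operatorname{Re}z>0$, and $\|z(W+z)^{-1}\|\le1$ for real $z>0$. The function
$$\Phi(z):=\langle us,W(W+z)^{-1}(vs)\rangle_\nu$$
is analytic on this half-plane. Its Neumann series vanishes for large $|z|$, so $\Phi\equiv0$.

As $z\downarrow0$, we have $\|z(W+z)^{-1}Wh\|\le2z\|h\|\to0$ for every $h$. The range of $W$ is dense, by (2) and injectivity. Hence $z(W+z)^{-1}\to0$ strongly, and $W(W+z)^{-1}\to I$ strongly. Therefore
$$0=\lim_{z\downarrow0}\Phi(z)=\int uvs^2\,d\nu,$$
and again $s=0$.

### A.8 Balanced tiers must be coin flips

We now have $s=0$ on every dominant tier. Then $U1=1/2$, every $f_\Gamma$ is constant, and $\mathcal F$ is trivial. By Lemma 3, $u$ and $v$ are constant, so the kernel $P$ equals $2W=1+S$.

Now let all kernels act on $L^2(\pi)$, and let $J$ be the projection with kernel $1$. We have $P=J+S$, $S^*=-S$ and $SJ=JS=0$.

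Take one exception and the test pair $(q-2,p+2)$, and let $p-q\to\infty$. The two sides of the loop become independent under the chain. The exception contributes the factor $W(x_p,x_q)=(1-S(x_q,x_p))/2$. In the Hilbert–Schmidt inner product,
$$\mu_i\to\tfrac12\langle S,P^2(J-S)P^2\rangle=\tfrac12\langle S,J-S^5\rangle=-\tfrac12\|S^3\|^2.$$

All weights in (7) are positive, so $S^3=0$ on every dominant tier. Since $S$ is skew-adjoint, $S=0$. Every dominant tier is therefore a coin flip, contrary to the hypothesis of (a) and (b). This proves Theorem 1. ∎

### A.9 Proof of Corollary 2

1. If $W>0$, the environment is intransitive and $\Omega$ is its only tier. Theorem 1(a) applies.
2. In a tournament on $N$ types, a singleton tier has spectral radius $1/(2N)$. A tier containing a cycle has spectral radius at least $3/(2N)$. So the dominant tiers contain cycles and are not coin flips. A tier with adjacency matrix $A$ has operator $(I+2A)/(2N)$. This is injective because $\det(I+2A)$ is odd. Theorem 1(b) applies.
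3. With random upsets, there is one tier, and $(Wg)(x)=\varepsilon\int_0^1g+(1-2\varepsilon)\int_0^xg$. Differentiating shows that $W$ is injective. Theorem 1(b) applies. ∎

## B Proof of Theorem 4

### B.1 Setup

Let $e_\pm(x)=e^{\pm x/2}$ and
$$K(x,y)=\frac{e^{(x+y)/2}}{e^x+e^y}.$$
Then $K$ is symmetric and $W(x,y)=e_+(x)K(x,y)e_-(y)$. The likelihood of the adjacent premises telescopes to
$$e_+(x_1)\prod_{i<n}K(x_i,x_{i+1})\;e_-(x_n).$$
All operators and iterated kernels below are taken with respect to $\nu$.

The determinant $K(x,y)K(x',y')-K(x,y')K(x',y)$ has the sign of $(e^x-e^{x'})(e^y-e^{y'})$. It is therefore positive when $x>x'$ and $y>y'$. The Cauchy–Binet formula [18] expresses a $2\times2$ determinant of a composition as the integral, over ordered pairs, of the product of the two determinants. Since $\nu$ is not a point mass, it has two consequences.

- Every $K^d$ with $d\ge1$ has positive $2\times2$ determinants in the same sense.
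- For positive functions, write $g\succ h$ if $g/h$ is strictly increasing. Then $g\succ h$ implies $Kg\succ Kh$.

The functions used below are finite because $Ke_\pm\le e_\pm$.

Let $\varphi>0$ be the bounded principal eigenfunction, with $K\varphi=\lambda\varphi$. The ratio $K(x,y)/e_+(x)$ strictly decreases in $x$, and $K(x,y)/e_-(x)$ strictly increases. Hence $e_+\succ\varphi\succ e_-$. By induction,
$$K^ae_+\succ\varphi\succ K^be_-\qquad(a,b\ge0).\tag{10}$$

### B.2 No exception

Put $g=K^{j-1}e_+$ and $h=K^{n-k}e_-$. Then $V_{j,k}-1/2$ has the sign of
$$\iint g(x)K^{k-j}(x,y)h(y)S(x,y)=\iint_{x>y}K^{k-j}(x,y)S(x,y)\bigl[g(x)h(y)-g(y)h(x)\bigr].\tag{11}$$
This is positive, because $g\succ h$ by (10) and $S(x,y)>0$ for $x>y$. This proves (a).

### B.3 Within-section pairs

Reversing the list and negating the types exchanges the two sections. We may thus assume $k<q$. Formula (11) still applies, now with $h=K^{q-k}H$, where
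$$H(y)=(K^{n-q}e_-)(y)\,\gamma(y),\qquad\gamma(y)=\mathbb E[W(x_p,y)\mid x_q=y,\ \text{adjacent premises}].$$
If $\gamma$ is nonincreasing, then (10) gives $\varphi\succ H$. Hence $g\succ\varphi\succ h$, and (11) is positive.

To prove this monotonicity, we use Preston's inequality [19]. It states that if probability densities $f_1,f_2$ on $\mathbb R^d$ satisfy
$$f_1(t\vee t')f_2(t\wedge t')\ge f_1(t)f_2(t')\quad\text{for all }t,t',$$
then $\int\psi f_1\ge\int\psi f_2$ for every bounded increasing $\psi$.

Let $\rho$ be the density of $\nu$, and put $t_i=x_i-y$, so that $t_q=0$. The conditional density of $(t_{q+1},\dots,t_n)$ is
$$f_y(t)\propto\prod_{i=q+1}^n\rho(t_i+y)\prod_{i=q}^{n-1}W(t_i,t_{i+1}).$$
For $y'<y$, the pair $(f_{y'},f_y)$ satisfies Preston's condition factor by factor. For the factors $W$, this follows from the determinant inequality for $K$. For the factors $\rho$, the only nontrivial case is $t_i<t_i'$, where log-concavity gives
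$$\rho(t_i'+y')\rho(t_i+y)\ge\rho(t_i+y')\rho(t_i'+y).$$
Since $W(x_p,y)=W(t_p,0)$ increases in $t_p$, we get $\gamma(y')\ge\gamma(y)$. This proves (b).

### B.4 Cross-section pairs

We first check that $e_\pm\varphi$ are bounded. Put $\varphi_M(x)=e^{\min(|x|,M)/2}\varphi(x)$. Since $K(x,y)\le e^{-|x-y|/2}$, for every $R>0$,
$$\lambda\|\varphi_M\|_\infty\le\int\varphi_M\,d\nu\le e^{R/2}\|\varphi\|_\infty+\nu(|y|>R)\,\|\varphi_M\|_\infty.$$
Choosing $R$ with $\nu(|y|>R)<\lambda/2$ bounds $\varphi_M$ independently of $M$.

Thus $e_+\varphi$ and $e_-\varphi$ are bounded positive eigenfunctions of $W$ and $W^*$. Pairing them with $u$ and $v$ shows that their eigenvalue is the spectral radius. They are therefore multiples of $v$ and $u$, respectively.

The environment is a single tier. By (3), the window $I_{q-a},\dots,I_{p+a}$, conditioned on the adjacent premises, converges to the stationary chain as both sections grow. The denominator in (6) has a positive limit because $W>0$. The numerator converges to a positive multiple of
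$$\int\varphi(x)K^a(x,y)K^{p-q}(y,z)\,\frac{1-S(y,z)}2\,K^a(z,w)\varphi(w)\,S(x,w)\,d\nu^{\otimes4}.$$

The term containing $1$ vanishes, because $K^{2a+p-q}$ is symmetric and $S$ is antisymmetric. Antisymmetrizing the other term in $(x,w)$ and in $(y,z)$ gives
$$-\int_{x>w,\;y>z}\varphi(x)\varphi(w)S(x,w)\,K^{p-q}(y,z)S(y,z)\,\bigl[K^a(x,y)K^a(w,z)-K^a(x,z)K^a(w,y)\bigr]\,d\nu^{\otimes4}.$$
Every factor in the integrand is positive, and the domain has positive measure. This proves (c). ∎

## C Proofs of the exact formulas

**Proof of Theorem 3.** The adjacent premises force the first $i$ items to be upper and the rest to be lower, for some $0\le i\le n$. An exception $(p,q)$ excludes $q\le i<p$. This leaves $i=0$, $i=n$, and $c$ interior values.

All assignments have the same prior probability. Each interior value has twice the likelihood of $i=0$ or $i=n$, because it makes one premise certain. The items $I_j,I_k$ therefore lie in different leagues with probability $2c_{j,k}/(2c+2)$. In that event the target is true, and otherwise it is decided by a fair coin. This gives the formula.

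The two premises $I_j>I_{j+1}$ and $I_{k-1}>I_k$ are distinct and lie in no loop, so $c_{j,k}\ge2$. Finally, $c+1\le n$. ∎

**Proof of Theorem 5.** Every ordering of the types violates at least one premise of the loop. As $\varepsilon\to0$, the posterior becomes uniform on the orderings that violate exactly one premise, and the test outcome follows the ordering.

If the violated premise is the exception, the ordering is $I_1,\dots,I_n$. This contributes $1$ to both the numerator and the denominator.

Otherwise, the violated premise splits the list into a first chain of $m+a$ items and a second chain of $m+b$ items, where $a+b=\ell$ and $a,b\ge1$. The admissible orderings are the interleavings with $I_p$ above $I_q$. Each of these automatically violates the chosen premise.

Let $i$ be the number of items from the first chain among the top $m+b$ positions. There are $\binom{m+b}{i}\binom{m+a}{i}$ interleavings with this value. Now $I_q$ is item $m+1$ of the first chain, and $I_p$ is item $b$ of the second. Hence $I_p$ is above $I_q$ exactly when $i\le m$. Likewise, $I_{q-1}$ is above $I_{p+1}$ exactly when $i\ge m$. Summing over $a$ gives the formula.

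For fixed $\ell$, the numerator is a polynomial in $m$. The denominator is at least $\sum_i\binom mi^2=\binom{2m}m\ge4^m/(2m+1)$. ∎
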